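# On the additive cost of kinks in gray-box convex composite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the sweeps of algorithmic differentiation needed to minimize $f(x)=\max_{\lambda\in\Lambda}\lambda^\top F(x)$. Here $\Lambda\subset\mathbb R^m$ is a known compact convex set, and every $\lambda^\top F$ is convex with an $L$-Lipschitz gradient. If a minimizer lies within distance $R$, then accuracy $\varepsilon$ is reached with $O(\sqrt{LR^2/\varepsilon})+\tilde O(m^2)$ sweeps. The leading term is the optimal one for smooth minimization, and its constant is absolute. For objectives of this class built from smooth functions by nonnegative sums and $s$ binary maxima, a randomized variant reduces the second term to $\tilde O(s)$. Under quadratic growth both variants converge linearly, again with an additive cost of nonsmoothness. In contrast, in high dimension and with bounded query points, a subgradient oracle multiplies the leading term by at least a constant times $\sqrt m$. Directionally active gradients and critical multipliers do not remove this factor. Our bounds count sweeps only and assume that auxiliary computations are exact.

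**Keywords**

Algorithmic differentiation, Piecewise linearization, Oracle complexity, Acceleration, Self-concordant barriers, Nonsmooth optimization

## 1 Motivation, background, and notation

A program that evaluates a nonsmooth function contains much more information than one value and one subgradient. Griewank, Walther, Fiege, and Bosse [8] therefore proposed to replace the usual black box by a gray box, which exposes the piecewise linearization of [6]. They proved finite convergence of a descent method on convex piecewise linear models with a proximal term.

Their proposal raises a quantitative question. How much work does the gray box save once its own cost is counted? A complete piecewise linearization requires a Jacobian with one row for each kink, whereas a subgradient requires one reverse sweep. We show that, for convex composite objectives, a suitable gray box makes the cost of the kinks additive, and that the black box cannot do so.

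### Lessons from a maximum of smooth functions

Let $f=\max(F_1,\dots,F_m)$, where each $F_j$ is convex with an $L$-Lipschitz gradient. Put
$$M=\sqrt{LR^2/\varepsilon}.$$
For $m=1$, order $M$ gradients are necessary and sufficient. Nesterov's minimax scheme [12, Sect. 2.3] takes $O(M)$ iterations for every $m$. However, it linearizes all components in each iteration and thus costs $O(mM)$ sweeps. The method of Zhang and Lan [17] for functional constraints likewise uses $O(M)$ full Jacobians. The dual cutting plane approach of Xu [16] also has a multiplicative dependence on $m$.

Smoothing [13] needs only a constant number of sweeps per iteration. Its iteration count, however, contains a term of order $GR/\varepsilon$, where $G$ is a Lipschitz constant of the components.

For black-box objectives with $m$ smooth pieces and quadratic growth modulus $\mu$, Zhang and Sra [18] proved global linear convergence. Lin and Zhang [11] improved their bound to $O(m\sqrt{L/\mu}\,\log(1/\varepsilon))$.

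Each of these bounds either loses the smooth rate or multiplies it by at least $m$. We obtain
$$O(M)+\tilde O(m)\qquad\text{and}\qquad O\big((\sqrt{L/\mu}+\tilde O(m))\log(1/\varepsilon)\big)$$
sweeps, respectively, with high probability. Lipschitz constants of $f$ enter only through logarithms. The same bounds hold, with $m=2s+1$, for any nesting of nonnegative sums and $s$ maxima whose selection functions are convex with $L$-Lipschitz gradients. Such an objective may have $2^s$ pieces.

The method keeps an old Jacobian and corrects it by exact adjoints. The main new ingredient is a test that uses one function evaluation. A short step back towards the point where the Jacobian was computed either decreases a smoothed objective or certifies that this Jacobian is still accurate enough.

Several other ingredients are borrowed. Adjoint corrections of inexact Jacobians are familiar from SQP methods [4], and the reuse of old Hessians is analyzed in [5]. Smoothing by a barrier is taken from [14]. The view of acceleration as an alternative between descent and progress of a second sequence follows [1]. Our low rank updates are inspired by lazy updating in interior point methods, see [3].

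### Content and organization of the paper

Section 2 defines the problem class and the interface, and gives the lower bound for oracles that return one piece at a time. Section 3 develops the test for old Jacobians. Section 4 describes the step computation. Section 5 shows how to renew the Jacobian cheaply in the polyhedral case. Section 6 contains the complete method and the main results, Theorems 6.3 and 6.4. Section 7 lists limitations and open questions.

### Notation and theoretical background

The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and closed balls by $\mathbb B(c,R)$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithmic factors that are specified in Section 6.

We use the following facts from [12, Chap. 5]. Let $g$ be a standard self-concordant function, and let $t=(w^\top\nabla^2g(u)w)^{1/2}$. If $t<1$, then $u+w$ lies in the domain of $g$, and
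$$t-\log(1+t)\le g(u+w)-g(u)-\nabla g(u)^\top w\le -t-\log(1-t).\tag{1}$$
The first inequality holds for every $u+w$ in the domain. The conjugate of a nondegenerate standard self-concordant function is again standard self-concordant. A self-concordant barrier $\omega$ with parameter at most $m$ satisfies
$$\nabla\omega(\lambda)^\top(\lambda'-\lambda)\le m\tag{2}$$
for all $\lambda'$ in the closure of its domain. Every compact convex subset of $\mathbb R^m$ has such a barrier on its relative interior [10].

## 2 From integer signatures to relaxed ones

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable with Jacobian $J$. Let $\Lambda\subset\mathbb R^m$ be nonempty, compact, and convex. We minimize
$$f(x)=h(F(x)),\qquad h(u)=\max_{\lambda\in\Lambda}\lambda^\top u,\tag{3}$$
and suppose that the minimum $f_*$ is attained. Our standing assumption, with $L>0$, is the following.

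**(A)** For every $\lambda\in\Lambda$, the function $\lambda^\top F$ is convex on $\mathbb R^n$ and has an $L$-Lipschitz gradient.

The method knows $L$ and $\Lambda$. It accesses $F$ only through *sweeps*. A sweep returns one of
$$F(x),\qquad J(x)d,\qquad J(x)^\top w$$
for arguments chosen by the method. By algorithmic differentiation, each costs a small multiple of one evaluation of $F$ [7]. Computations that do not involve $F$ are not counted and are assumed to be exact.

We speak of the *polyhedral case* if $\Lambda=\{\lambda\ge0: C\lambda=a\}$ and $\Lambda$ contains a strictly positive vector.

**Example 2.1.** Consider a program with nonnegative constant weights,
$$v_i=\max\Big(F_i^+(x)+\sum_{j<i}w_{ij}^+v_j,\ F_i^-(x)+\sum_{j<i}w_{ij}^-v_j\Big),\qquad f=F_0(x)+\sum_{j=1}^sw_{0j}v_j,$$
in which every $v_j$ is connected to the output by positive weights. Let $\Lambda$ consist of the nonnegative vectors with $\lambda_0=1$ and
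$$\lambda_j^++\lambda_j^-=\bar v_j\equiv w_{0j}+\sum_{i>j}(w_{ij}^+\lambda_i^++w_{ij}^-\lambda_i^-).$$
Each $v_i$ dominates its two arguments. Summing these inequalities with weights $\lambda_i^\pm$ gives $f\ge\lambda^\top F$, with equality if only maximal arguments carry weight. Hence we are in the polyhedral case with $m=2s+1$.

All elements of $\Lambda$ arise from the backward recursion $\lambda_j^\pm=\frac12(1\pm\sigma_j)\bar v_j$ with $\sigma\in[-1,1]^s$. The result is affine in each $\sigma_j$ separately. Thus (A) holds exactly when the selection functions, which belong to $\sigma\in\{-1,1\}^s$, are convex with $L$-Lipschitz gradients. This covers the $\ell_1$- and $\ell_\infty$-penalty functions of convex programs whose data have Lipschitz gradients.

In this example, $J(x)^\top\lambda$ is an ordinary reverse sweep in which the signature vector of [8] is relaxed to fractional values. Some such extension of the interface is necessary.

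To see this, let $f=\max_jF_j$. A *single-piece oracle* receives a base point $x$ and two directions $d_1,d_2$. It returns $F(x)$, $J(x)d_1$, $J(x)d_2$, an index $j$ chosen by an arbitrary rule, and $\nabla F_j(x)$. This includes the black box that returns an active gradient. It also includes the three gray-box items in [8, Sect. 2]. Indeed, directionally active gradients are rows of $J(x)$, while values and critical multipliers of the shifted model are determined by $F(x)$ and two tangents.

The following proof adapts the chain construction of Woodworth and Srebro [15] for finite sums.

**Proposition 2.2 (One piece at a time).** *Let $M=\sqrt{LR^2/\varepsilon}\ge17\sqrt m$. Consider a possibly randomized method that makes fewer than $\sqrt m\,M/34$ calls to a single-piece oracle. Suppose that its base points and output lie in a ball about $0$ whose radius is independent of $n$. For all large $n$ there is an $f=\max_jF_j$ satisfying (A), with a minimizer in $\mathbb B(0,R)$, on which the method reaches accuracy $\varepsilon$ with probability less than $1/2$.*

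*Proof.* Put $k=\lfloor M/(17\sqrt m)\rfloor$, $c=R/(2\sqrt{mk})$, and $\theta=c/(3k)$. The number $N$ of calls is less than $mk$. Choose independent vectors $v_{ji}\sim\mathcal N(0,I/n)$ for $j\le m$ and $i\le k$. Write $x_{ji}=v_{ji}^\top x$ and $x_{j0}=c$, and set
$$F_j(x)=\frac L{16}\sum_{i=1}^k\big(x_{j,i-1}-x_{ji}-\theta\big)_+^2 .$$
With probability tending to one as $n\to\infty$, the Gram matrix of the vectors has its spectrum in $[1/2,2]$. Then (A) holds, and the equations $x_{ji}=c$ have a solution in $\mathbb B(0,R)$, at which $f=0$. If $|x_{jk}|\le\theta/2$ for some $j$, then the $k$ brackets in $F_j$ sum to at least $c/2$. Hence
$$f(x)\ge \frac{LR^2}{256\,mk^2}>\varepsilon.\tag{4}$$

Fix the random seed of the method and an index sequence $j_1,\dots,j_N$. Consider a simulated run in which call $t$ discloses the next vector of chain $j_t$, if there is one, and the inner products of all $v_{ji}$ with the submitted vectors. It returns the true values and tangents, the index $j_t$, and $\nabla F_{j_t}$ with the multiples of undisclosed vectors omitted. Regard the output as base point number $N+1$.

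Until a vector $v$ is disclosed, the submitted vectors depend on it only through its inner products with earlier ones. Its coordinates in the Gram–Schmidt basis of these vectors are therefore independent $\mathcal N(0,1/n)$ variables. Its projection onto their span has expected squared length at most $3(N+1)/n$.

Apply Markov's inequality and a union bound over the vectors and the $m^N$ index sequences. With probability tending to one, uniformly in the seed, $|v^\top x|\le\theta/2$ holds in every simulated run, for every base point $x$ and every $v$ not disclosed before it. All omitted multiples then vanish. By induction, the true run is one of the simulated runs. Since $N<mk$, some $v_{jk}$ remains undisclosed, and (4) applies to the output. Averaging over the instances proves the assertion. □

For $m=1$ every sweep is such a call. Taking identical components shows that order $M$ sweeps are necessary for every $m$, under the same restriction on the base points.

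## 3 The smoothed objective and old Jacobians

Write $D\succeq0$ if $\lambda^\top D\ge0$ for all $\lambda\in\Lambda$. Define the linearization error
$$B(x;\bar x)=F(x)-F(\bar x)-J(\bar x)(x-\bar x).$$
By (A) and [12, Theorem 2.1.5], all $\lambda\in\Lambda$ satisfy
$$\frac1{2L}\|(J(x)-J(\bar x))^\top\lambda\|^2\le\lambda^\top B(x;\bar x)\le\frac L2\|x-\bar x\|^2.\tag{5}$$

Fix a self-concordant barrier $\omega$ for $\Lambda$ with parameter at most $m$ and minimum $0$. In the polyhedral case take $\omega=-\sum_j\log\lambda_j+\text{const}$. For $\tau>0$ put
$$h_\tau(u)=\max_\lambda\big(\lambda^\top u-\tau\omega(\lambda)\big),\qquad \varphi=h_\tau\circ F.$$
Note that $h_\tau(u-D)\le h_\tau(u)$ whenever $D\succeq0$. With each $x$ we associate a multiplier and a seminorm on $\mathbb R^m$,
$$\lambda_x=\nabla h_\tau(F(x)),\qquad H_x=\nabla^2h_\tau(F(x)),\qquad |w|_x=(w^\top H_xw)^{1/2}.$$
The *spread* at $x$ is $\max_{\lambda,\lambda'\in\Lambda}(\lambda-\lambda')^\top F(x)$.

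**Lemma 3.1 (Basic properties).**

*(i) If $|w|_x\le\sqrt\tau$, then $\lambda_x+H_xw\in\Lambda$.*

*(ii) The difference $h_\tau(F(x)+w)-\varphi(x)-\lambda_x^\top w$ is at least $\frac12\sqrt\tau\,|w|_x-\frac14\tau$. It is at most $|w|_x^2$ if $|w|_x\le\frac12\sqrt\tau$.*

*(iii) We have $\lambda_x^\top F(x)\ge f(x)-m\tau$.*

*(iv) If the spread at $x$ is at most $\Gamma$, then*
$$0\le f(x)-\varphi(x)\le m\tau\Big(1+\log\Big(1+\frac{\Gamma}{m\tau}\Big)\Big).$$

*Proof.* We work in the affine hull of $\Lambda$. On its direction space, $\tau H_x$ is the inverse of $\nabla^2\omega(\lambda_x)$. Thus $H_xw$ has local norm $|w|_x/\sqrt\tau$ with respect to $\omega$, which gives (i).

The function $h_\tau(u)/\tau=\omega^*(u/\tau)$ is standard self-concordant. Assertion (ii) follows from (1) with $t=|w|_x/\sqrt\tau$, because $t-\log(1+t)\ge t/2-1/4$ for $t\ge0$ and $-t-\log(1-t)\le t^2$ for $0\le t\le1/2$. Assertion (iii) follows from (2) and the optimality condition for $\lambda_x$.

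For (iv), let $\lambda(t)$, $0\le t\le1$, be the segment from the minimizer of $\omega$ to a maximizer in (3). By (2), the derivative of $\omega(\lambda(t))$ is at most $m/(1-t)$. Hence $\varphi(x)\ge f(x)-(1-t)\Gamma+m\tau\log(1-t)$. Choose $1-t=m\tau/(\Gamma+m\tau)$. □

The barrier allows us to control a whole matrix by a quantity evaluated at the single multiplier $\lambda_x$.

**Lemma 3.2 (From one multiplier to a matrix bound).** *Suppose that $E\in\mathbb R^{m\times n}$ and $D\in\mathbb R^m$ satisfy $\|E^\top\lambda\|^2\le\lambda^\top D$ for all $\lambda\in\Lambda$. Then*
$$\|H_x^{1/2}E\|^2\le\lambda_x^\top D/\tau .$$
*In the polyhedral case we also have $\|H_x^{1/2}E\|_F^2\le4\log(2m)\,\lambda_x^\top D/\tau$.*

*Proof.* If $\lambda_x\pm\xi\in\Lambda$, averaging the two hypotheses gives
$$\|E^\top\xi\|^2\le\lambda_x^\top D.\tag{6}$$
By Lemma 3.1(i), this applies to $\xi=\sqrt\tau H_x^{1/2}w$ with $\|w\|\le1$. The first assertion follows.

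In the polyhedral case let $S=\operatorname{diag}(\lambda_x)$, and let $\Pi$ be the orthogonal projector onto $\ker(CS)$. Then
$$\tau H_x=S\Pi S,\qquad \tau|w|_x^2=\min_v\|S(w-C^\top v)\|^2.\tag{7}$$
Take a standard Gaussian vector $g$ and put $\xi=S\Pi g$. By (6) and scaling, $\|E^\top\xi\|^2\le\|\Pi g\|_\infty^2\,\lambda_x^\top D$. The left side has expectation $\tau\|H_x^{1/2}E\|_F^2$. Each coordinate of $\Pi g$ has variance at most one, so $\mathbb E\exp((\Pi g)_j^2/4)\le\sqrt2$. Jensen's inequality gives $\mathbb E\|\Pi g\|_\infty^2\le4\log(2m)$. □

From now on $0<\delta\le\tau/256$. A step that decreases $\varphi$ by at least $\delta$ is called *serious*.

**Algorithm 3.3 (Retreat Test).**

> **Retreat**$(x,y,\Theta)$ // *Precondition:* $\Theta\ge\tau$, $\varphi(y)\le\varphi(x)+\Theta$
>
> 1. Set $t=\delta/\Theta$ and $\bar x=(1-t)x+ty$.
> 2. If $\varphi(\bar x)\le\varphi(x)-\delta$, set $x=\bar x$ and report success. Otherwise report failure.

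**Proposition 3.4 (Descent or certificate).** *If the test fails, then*
$$\|H_x^{1/2}(J(x)-J(y))\|^2\le24L\,\Theta/\tau.\tag{8}$$
*In the polyhedral case, with $\rho_j=(\lambda_x)_j/(\lambda_y)_j$, we also have*
$$\|H_x^{1/2}(J(x)-J(y))\|_F^2\le96L\log(2m)\,\frac\Theta\tau,\qquad \sum_j(\rho_j-1-\log\rho_j)\le\frac{6\Theta}\tau.\tag{9}$$

*Proof.* Define $D\succeq0$ by
$$tD=(1-t)F(x)+tF(y)-F(\bar x)=(1-t)B(x;\bar x)+tB(y;\bar x).$$
Put $U=F(y)-F(x)-D$ and $\chi(u)=h_\tau(F(x)+uU)-\varphi(x)$. The function $\chi$ is convex, $\chi(t)=\varphi(\bar x)-\varphi(x)$, and $\chi(1)\le\varphi(y)-\varphi(x)\le\Theta$.

We claim that $\beta\equiv-\lambda_x^\top U<5\Theta$. Otherwise Lemma 3.1(ii) gives
$$\tfrac12\sqrt\tau\,|U|_x\le\Theta+\tfrac14\tau+\beta\le\tfrac54\beta.$$
For $u=5\delta/\beta\le t$ we get $|uU|_x^2\le157\,\delta^2/\tau\le\delta$, and hence $\chi(u)\le-4\delta$. Convexity on $[u,1]$ now yields $\chi(t)\le-4\delta(1-t)+t\Theta\le-\delta$. This contradicts the failure of the test.

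Adding $\varphi(y)-\varphi(x)\le\Theta$ to the claim gives
$$\big[\varphi(y)-\varphi(x)-\lambda_x^\top(F(y)-F(x))\big]+\lambda_x^\top D\le6\Theta.$$
Both terms are nonnegative, so each is at most $6\Theta$. The bracket equals
$$\tau\big[\omega(\lambda_x)-\omega(\lambda_y)-\nabla\omega(\lambda_y)^\top(\lambda_x-\lambda_y)\big],$$
which proves the second part of (9).

Finally, (5) and the Cauchy–Schwarz inequality show for all $\lambda\in\Lambda$ that
$$\|(J(x)-J(y))^\top\lambda\|^2\le2L\Big(\sqrt{\lambda^\top B(x;\bar x)}+\sqrt{\lambda^\top B(y;\bar x)}\Big)^2\le\frac{2L\,\lambda^\top D}{1-t}\le4L\,\lambda^\top D.$$
Lemma 3.2 yields the remaining assertions. □

The distance between $x$ and $y$ does not occur in these bounds. A Jacobian therefore needs renewal only after $\varphi$ has decreased by a prescribed amount, however many iterations that takes.

## 4 Descent or cut

Let $\eta>0$ be a target accuracy. We choose parameters with
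$$\tau\le\frac\eta{4m},\qquad\delta\le\frac\tau{256},\qquad\alpha=\frac{12\delta}\eta,\qquad0<r\le\frac\eta{1920\sqrt{L\delta}}.\tag{10}$$
Then $\alpha\le1/2$ and $\alpha r\le\sqrt{\delta/L}/160$. Besides $x$ we maintain a second point $z$. The step computation uses a matrix $A$ with
$$\|H_x^{1/2}(J(x)-A)\|\le80\sqrt L,\tag{11}$$
and the ellipsoid $\Xi=\{H_xw:|w|_x\le2\sqrt\delta\}$. By Lemma 3.1(i), $\lambda_x\pm2\xi\in\Lambda$ for all $\xi\in\Xi$.

**Algorithm 4.1 (Step Computation).**

> **DescentOrCut**$(x,z,A)$ // *Precondition:* (10), (11)
>
> 1. Set $x'=x+\alpha(z-x)$, $U=F(x')-F(x)$, $q=J(x')^\top\lambda_x$, and $b=q^\top(x'-x)-\lambda_x^\top U$.
> 2. Find a saddle point $(\hat d,\hat\xi)$ and the value $Q$ of
> $$\min_{\|d\|\le\alpha r}\ \max_{\xi\in\Xi}\ (\lambda_x+\xi)^\top U+(q+A^\top\xi)^\top d.$$
> 3. If $Q\le-4\delta-b/8$, set $W=F(x'+\hat d)-F(x)$ and $t=\min(1,\sqrt\delta/|W|_x)$. Replace $x$ by $x+t(x'+\hat d-x)$.
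> 4. Otherwise make a *null step*: set $p=J(x')^\top(\lambda_x+\hat\xi)$ and, if $p\ne0$, replace $z$ by $z-rp/\|p\|$.

Here $t=1$ if $|W|_x=0$. The saddle point exists because the function is affine in each argument and both sets are compact and convex. Finding it requires no sweep.

**Proposition 4.2 (Descent or cut).** *The step in line 3 is serious. If $f(x)>f_*+\eta$, then a null step decreases $\|z-x_*\|^2$ by at least $r^2$ for every minimizer $x_*$.*

*Proof.* Write $\lambda=\lambda_x$ and note that $b=\lambda^\top B(x;x')\ge0$. By (5) and Lemma 3.2, $\|H_x^{1/2}(J(x')-J(x))\|\le\sqrt{2Lb/\tau}$. Together with (11), this gives for $\xi\in\Xi$ and $\|d\|\le\alpha r$
$$|\xi^\top(J(x')-A)d|\le2\sqrt\delta\,\Big(80\sqrt L+\sqrt{2Lb/\tau}\Big)\frac{\sqrt{\delta/L}}{160}\le\delta+\frac{\sqrt{b\delta}}4\le2\delta+\frac b8.\tag{12}$$

Consider line 3. We have $W=U+J(x')\hat d+B(x'+\hat d;x')$. By (5) and (12), every $\xi\in\Xi$ satisfies
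$$(\lambda+\xi)^\top W\le Q+2\delta+\tfrac18b+\tfrac12L(\alpha r)^2\le-\delta.$$
Maximizing over $\xi$ gives $\lambda^\top W+2\sqrt\delta\,|W|_x\le-\delta$. By the convexity in (A) and Lemma 3.1(ii), the new value of $\varphi$ is at most
$$h_\tau(F(x)+tW)\le\varphi(x)+t\big(\lambda^\top W+\sqrt\delta\,|W|_x\big)\le\varphi(x)-t\big(\delta+\sqrt\delta\,|W|_x\big)\le\varphi(x)-\delta.$$

Now consider line 4 and put $\hat\lambda=\lambda+\hat\xi$. Since $Q=\hat\lambda^\top U-\alpha r\|q+A^\top\hat\xi\|$, estimate (12) yields
$$\hat\lambda^\top U\ge\alpha r\|p\|-6\delta-b/4.$$
From $\lambda+2\hat\xi\in\Lambda$ we obtain $\hat b\equiv\hat\lambda^\top B(x;x')\ge b/2$. From $\lambda-\hat\xi\in\Lambda$ and Lemma 3.1(iii) we obtain
$$\hat\lambda^\top F(x)\ge f(x)-2m\tau\ge f(x)-\eta/2.$$
The definition of $\hat b$ and the convexity of $\hat\lambda^\top F\le f$ give
$$p^\top(z-x')=\frac{1-\alpha}\alpha\big(\hat\lambda^\top U+\hat b\big),\qquad p^\top(x'-x_*)\ge\hat\lambda^\top F(x)+\hat\lambda^\top U-f_*.$$
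We add these relations and use $(1-\alpha)\hat b\ge b/4$ and $6\delta/\alpha=\eta/2$. The result is
$$p^\top(z-x_*)\ge r\|p\|+f(x)-f_*-\eta.$$
If $f(x)>f_*+\eta$, then $p\ne0$, and expanding $\|z-rp/\|p\|-x_*\|^2$ completes the proof. □

## 5 Renewing the Jacobian in the polyhedral case

Recomputing $J$ after each decrease by $\tau$ would already give an additive overhead. To make this overhead nearly linear in $m$, we use (9). It shows that a decrease by $2^i\tau$ can be compensated by an update of rank $\tilde O(2^i)$.

We need the following consequence of randomized subspace iteration. It follows from [9, Theorems 9.2 and 10.6] and Markov's inequality. Here $\sigma_k$ denotes the $k$-th largest singular value.

**(R)** Let $X\in\mathbb R^{m\times n}$, $4\le2k\le\min(m,n)$, $0<\gamma\le1$, and $0<\zeta'\le1/2$. With $O(k\gamma^{-1}\log(m/\zeta'))$ products by $X$ and $X^\top$ one can compute $\mathcal PX$, where $\mathcal P$ is an orthogonal projector onto a subspace of the range of $X$, such that
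$$\|X-\mathcal PX\|\le(1+\gamma)\sigma_{k+1}(X)$$
with probability at least $1-\zeta'$.

For $m\ge2$ let $K=\lceil\log_2m\rceil$ and $\gamma=1/K$. Define tolerances by
$$e_K=0,\qquad e_i=(1+\gamma)\big((1+\gamma)e_{i+1}+\gamma\big).$$
Then $e_K\le\dots\le e_0\le K\gamma(1+\gamma)^{2K}<7.4$. We call a pair $(y,A)$ *accurate at level $i$* if $\|H_y^{1/2}(J(y)-A)\|\le e_i\sqrt L$.

**Proposition 5.1 (Low rank renewal).** *Consider the polyhedral case.*

*(i) If $(y,A)$ is accurate at level $0$ and* Retreat$(x,y,\tau)$ *fails, then (11) holds.*

*(ii) Let $0\le i<K$. Suppose that $(y,A)$ is accurate at level $i+1$ and* Retreat$(x,y,2^{i+1}\tau)$ *fails. Then $O(2^i\log^4(2m)\log(m/\zeta'))$ sweeps produce a matrix $A'$ such that $(x,A')$ is accurate at level $i$ with probability at least $1-\zeta'$.*

*Proof.* (i): By (9), all $\rho_j\le10$. Hence $|w|_x\le10|w|_y$ by (7). With (8), the left side of (11) is at most $(\sqrt{24}+74)\sqrt L$.

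(ii): Write $X=H_x^{1/2}(J(x)-A)=X_1+X_2$, where
$$X_1=H_x^{1/2}(J(x)-J(y)),\qquad X_2=H_x^{1/2}(J(y)-A).$$
By (9), at most $192\cdot2^iK^2\log(2m)$ singular values of $X_1$ exceed $\gamma\sqrt L$.

Let $\mathcal I=\{j:\rho_j>1+\gamma\}$. Since $\gamma-\log(1+\gamma)\ge\gamma^2/4$, estimate (9) gives $|\mathcal I|\le48\cdot2^iK^2$. In formula (7) for $|w|_y$, the optimal residual $w-C^\top v$ depends linearly on $w$. Its components in $\mathcal I$ therefore vanish on a subspace of codimension at most $|\mathcal I|$. On this subspace, using the same $v$ at $x$ shows $|w|_x\le(1+\gamma)|w|_y$. Hence at most $|\mathcal I|$ singular values of $X_2$ exceed $(1+\gamma)e_{i+1}\sqrt L$.

For $k=\lceil300\cdot2^iK^2\log(2m)\rceil$, Weyl's inequality now gives
$$\sigma_{k+1}(X)\le\big((1+\gamma)e_{i+1}+\gamma\big)\sqrt L.$$
If $2k>\min(m,n)$, compute $A'=J(x)$ with fewer than $2k$ sweeps. Otherwise apply (R), in which each product costs one sweep, and put $A'=A+(H_x^{1/2})^\dagger\mathcal PX$. The range of $\mathcal P$ lies in that of $H_x^{1/2}$. Thus $H_x^{1/2}(J(x)-A')=X-\mathcal PX$, which proves the assertion. □

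## 6 Minimizing with an additive cost of nonsmoothness

We describe two variants together. The *general variant* works for every $\Lambda$, has $K=0$ and $e_0=0$, and is deterministic. The *polyhedral variant* uses the levels $0,\dots,K$ of Section 5. For $m=1$ we use the general variant.

**Algorithm 6.1 (One Phase).**

> **Phase**$(x,c,R,\eta,T)$ // *Precondition:* $T\ge4m$, $x\in\mathbb B(c,2R)$, $\mathbb B(c,R)$ contains a minimizer
>
> Set $\tau=\eta/T$, $M_\eta=\sqrt{LR^2/\eta}$, $\delta=\min(\tau/256,\ \eta/M_\eta)$, and $\alpha=12\delta/\eta$.
>
> Set $r=\min\big(R,\ \eta/(1920\sqrt{L\delta})\big)$ and $N_0=\lfloor R^2/r^2\rfloor+1$.
>
> Set $z=c$ and $(y_j,A_j)=(x,J(x))$ for $0\le j\le K$.
>
> **repeat**
>
> 1. Let $i$ be the largest level with $\varphi(y_i)>\varphi(x)+2^i\tau$, or $i=-1$ if there is none.
> 2. If $i=K$, replace all pairs by $(x,J(x))$ and start the next pass.
> 3. If **Retreat**$(x,y_{i+1},2^{i+1}\tau)$ succeeds, start the next pass.
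> 4. If $i\ge0$, compute $A'$ from $A_{i+1}$ by Proposition 5.1(ii). Replace the pairs of levels $0,\dots,i$ by $(x,A')$ and start the next pass.
> 5. Call **DescentOrCut**$(x,z,A_0)$ and project $z$ onto $\mathbb B(c,R)$.
>
> *Stopping rule.* After null step number $N_0$, let $\bar f$ be the least value of $f$ at the iterates $x$ so far, and reset $z=c$. From then on, return $x$ as soon as $f(x)\le\bar f+\eta$.

We call a pass that ends in line 2 or 4 a *renewal of level $i$*.

**Proposition 6.2 (Cost of a phase).** *Suppose that all applications of (R) succeed. Then the phase returns a point $x^+\in\mathbb B(c,2R)$ with $f(x^+)\le f_*+2\eta$. Let $P\eta$ be the total decrease of $\varphi$ during the phase. There are at most $PT/2^i$ renewals of level $i$. Apart from the renewals, the phase uses*
$$O\big(m+(1+P)(M_\eta+T)\big)$$
*sweeps.*

*Proof.* The choice of $i$ ensures the precondition of the retreat test. By induction and Proposition 5.1(ii), each pair $(y_j,A_j)$ is accurate at level $j$. Thus (11) holds in line 5, by (8) in the general variant and by Proposition 5.1(i) in the polyhedral one.

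Each new $x$ is a convex combination of earlier iterates and, possibly, a point $z+\hat d/\alpha\in\mathbb B(c,R+r)$. Hence all iterates stay in $\mathbb B(c,2R)$, where $\varphi$ is bounded below. So there are finitely many serious steps.

Projection onto $\mathbb B(c,R)$ does not increase the distance to a minimizer in this ball. Since $N_0r^2>R^2$, Proposition 4.2 shows that one of the first $N_0$ null steps occurs at an $x$ with $f(x)\le f_*+\eta$. Thus $\bar f\le f_*+\eta$. After the reset we have $f(x)>\bar f+\eta\ge f_*+\eta$ until the phase stops. Fewer than $N_0$ further null steps are therefore possible.

Each renewal of level $i$ requires a decrease by more than $2^i\tau$ since the preceding one, or since the start. This proves termination, the accuracy of $x^+$, and the bound on the renewals.

Every other pass is a serious or a null step and costs $O(1)$ sweeps. The serious steps number at most $P\eta/\delta\le P(256T+M_\eta)$. Finally, $N_0\le2+1920^2LR^2\delta/\eta^2=O(1+M_\eta)$. □

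To obtain an overall failure probability of at most $\zeta\in(0,1/2]$, we run the $\nu$-th application of (R), counted over all phases, with $\zeta'=\zeta/(2\nu^2)$.

**Theorem 6.3 (Additive complexity in the convex case).** *Suppose that (A) holds, that $\mathbb B(x_0,R)$ contains a minimizer for a given $R$, and that $0<\varepsilon\le LR^2$. Let $\Gamma\ge LR^2$ bound the spread on $\mathbb B(x_0,2R)$, and put $\ell=\log(3+\Gamma/\varepsilon)$. A point with $f(x)\le f_*+\varepsilon$ can be found*

*(i) for every $\Lambda$, deterministically, with*
$$O\Big(\sqrt{LR^2/\varepsilon}+m^2\ell^2\Big)\ \text{ sweeps;}$$

*(ii) in the polyhedral case, with probability at least $1-\zeta$, with*
$$O\Big(\sqrt{LR^2/\varepsilon}+m\,\ell^2\log^6(2m\ell/\zeta)\Big)\ \text{ sweeps.}$$

*All sweeps take place in $\mathbb B(x_0,2R)$.*

By (5), a valid $\Gamma$ can be computed from $F(x_0)$ and $J(x_0)$: add $2LR^2$ to the largest spread of the linearization on $\mathbb B(x_0,2R)$.

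*Proof.* Compute $J(x_0)$, and let $x^0$ minimize $h(F(x_0)+J(x_0)(x-x_0))$ over $\mathbb B(x_0,R)$. By (5), $f(x^0)\le f_*+LR^2/2$. Put $\eta_j=2^{-j-2}LR^2$ and $T=4m\ell$. For $j=1,2,\dots$, as long as $2\eta_{j-1}>\varepsilon$, compute
$$x^j=\text{Phase}(x^{j-1},x_0,R,\eta_j,T).$$
There are $O(\ell)$ phases, each with $\eta_j>\varepsilon/4$. By Proposition 6.2, $f(x^j)\le f_*+2\eta_j$, so the last point has accuracy $\varepsilon$.

In phase $j$ we have $m\tau=\eta_j/(4\ell)$. On $\mathbb B(x_0,2R)$, Lemma 3.1(iv) gives
$$0\le f-\varphi\le\frac{\eta_j}{4\ell}\big(1+\log(1+16\ell\,\Gamma/\varepsilon)\big)\le\frac{\eta_j}{4\ell}(\log16+2\ell)\le2\eta_j.$$
The phase starts with $f\le f_*+4\eta_j$. Hence $P\le6$.

The numbers $M_{\eta_j}$ grow geometrically and sum to $O(\sqrt{LR^2/\varepsilon})$. Apart from renewals, the total cost is therefore $O(\sqrt{LR^2/\varepsilon}+m\ell^2)$.

In the general variant there are $O(m\ell^2)$ renewals, each costing $O(m)$ sweeps. This proves (i).

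In the polyhedral variant there are $O(m\ell^2/2^i)$ renewals of level $i$, so $\nu=O(m\ell^2)$ throughout. Each costs $O(2^i\log^5(2m\ell/\zeta))$ sweeps. This also holds for $i=K$, since $m\le2^K$. Summing over the $K+1$ levels proves (ii). □

Under quadratic growth we can take $T=4m$, independently of the accuracy. A single phase may then be long, but the lengths telescope.

**Theorem 6.4 (Linear convergence).** *Suppose that (A) holds and that*
$$f(x)-f_*\ge\tfrac\mu2\operatorname{dist}(x,\operatorname{argmin}f)^2\quad\text{for all }x.$$
*Let $\mu>0$, $\Delta\ge f(x_0)-f_*$, and $0<\varepsilon<\Delta$ be given. Let $\Gamma\ge\Delta$ bound the spread on $\mathbb B(x_0,10\sqrt{\Delta/\mu})$, and put $\ell=\log(3+\Gamma/\varepsilon)$. Accuracy $\varepsilon$ is reached*

*(i) for every $\Lambda$, deterministically, with $O\big((\sqrt{L/\mu}+m^2)\,\ell\big)$ sweeps;*

*(ii) in the polyhedral case, with probability at least $1-\zeta$, with $O\big((\sqrt{L/\mu}+m\log^6(2m\ell/\zeta))\,\ell\big)$ sweeps.*

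*Proof.* Put $x^0=x_0$, $\eta_j=2^{-j-1}\Delta$, $R_j=\sqrt{8\eta_j/\mu}$, and $T=4m$. Compute
$$x^j=\text{Phase}(x^{j-1},x^{j-1},R_j,\eta_j,T)$$
up to the first index $k$ with $2\eta_k\le\varepsilon$. By induction, $f(x^{j-1})\le f_*+4\eta_j$, so the precondition holds. We have $k=O(\ell)$ and $M_{\eta_j}=\sqrt{8L/\mu}$. All iterates lie within distance $\sum_j2R_j\le10\sqrt{\Delta/\mu}$ of $x_0$.

Let $\varphi_j$ be the smoothed objective of phase $j$, and define
$$\Phi_j(x)=\frac{\varphi_j(x)-f_*}{\eta_j}=\max_\lambda\Big(\frac{\lambda^\top F(x)-f_*}{\eta_j}-\frac{\omega(\lambda)}T\Big).$$
Since $1/\eta_{j+1}=2/\eta_j$,
$$\Phi_{j+1}(x^j)\le\Phi_j(x^j)+\frac{f(x^j)-f_*}{\eta_j}\le\Phi_j(x^j)+2.$$
Moreover $\Phi_1(x^0)\le4$. Lemma 3.1(iv) and $\eta_k>\varepsilon/4$ give $-\Phi_k(x^k)\le\frac14(1+\log(1+16\Gamma/\varepsilon))$. The normalized decreases $P_j=\Phi_j(x^{j-1})-\Phi_j(x^j)$ therefore satisfy $\sum_jP_j=O(\ell)$.

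By Proposition 6.2, there are $O(m\ell/2^i)$ renewals of level $i$ and $O((\sqrt{L/\mu}+m)\ell)$ other sweeps. The renewals are priced as in the preceding proof. □

**Example 6.5.** Consider the convex program of minimizing $g_0$ subject to $g_1,\dots,g_k\le0$, where $\nabla g_j$ is $L_j$-Lipschitz. Suppose that it has a solution in $\mathbb B(x_0,R)$ with a multiplier $u_*$, and that a number $c\ge\|u_*\|_1+1$ is known. The exact penalty function
$$f=\max(g_0,\ g_0+cg_1,\dots,g_0+cg_k)$$
satisfies (A) with $L=L_0+c\max_{j\ge1}L_j$. An $\varepsilon$-minimizer of $f$ exceeds the optimal value and violates the constraints by at most $\varepsilon$. By Theorem 6.3(ii), such a point is found with high probability in $O(\sqrt{LR^2/\varepsilon})+\tilde O(k)$ sweeps.

## 7 Conclusion and Outlook

For convex composite objectives satisfying (A), the advantage of a gray box anticipated in [8] can be proved. For a maximum of $m$ smooth convex functions and sufficiently small $\varepsilon$, the worst-case number of sweeps is of the order $\sqrt{LR^2/\varepsilon}$ of smooth minimization. In the setting of Proposition 2.2, an interface that returns one selection gradient at a time needs more calls by a factor of order at least $\sqrt m$.

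Some additive dependence on $m$ must remain. The class contains the residuals $\|Bx-b\|_\infty$, and solving linear systems to polynomially small error requires a number of matrix-vector products proportional to their size [2].

The results concern sweeps only. Between sweeps the method works with stored $m\times n$ matrices, evaluates $h_\tau$, and solves a second-order cone problem. We have not analyzed inexact versions of these operations, optimized the constants, or run numerical experiments.

We do not know whether the term $m^2$ for general $\Lambda$ can be made nearly linear. We also leave open what happens for nonconvex objectives, and for convex abs-smooth programs whose selection functions are not all convex. Both the retreat test and the cut depend on (5), so these cases need a different argument.
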